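# Block Coordinate Descent for the Truncated Huber Penalty beyond the Spark Condition: Step Bounds and Sharp Recovery Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Morigi, Ng and Wen showed that block coordinate descent (BCD) for the truncated Huber penalty terminates if the initial objective value lies below the spark of the $m\times n$ sensing matrix. Their theorem neither bounds the number of steps nor relates the limit to the unknown signal. We prove termination under a weaker hypothesis, in both the noise-free and the noisy model, and we bound the number of steps. For Gaussian matrices with $m=o(n)$, at most $(2+o(1))m$ steps are needed. The admissible initial value rises from $m+1$ to $n/(2\log(n/m))$, and the constant $2$ is optimal. We then determine when BCD with slow geometric continuation, run under a ceiling on the objective value, returns a given $s$-sparse signal exactly. Let $R_k$ be the energy of the signal from its $k$-th largest entry onward, divided by the square of that entry. The threshold is $\max_k(k+\sqrt{nR_k})$ measurements under the spark ceiling, and $\max_k(k+2R_k\log(n/s))$ under the new one.

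**Key words.** truncated Huber penalty, sparse signal recovery, block coordinate descent, continuation, phase transition

**MSC codes.** 90C26, 65K10, 94A12

## 1. Introduction

Sparse signal recovery asks for a vector $\bar x\in\mathbb R^n$ with $s$ non-zero entries, given exact or noisy values of
$$b=A\bar x,$$
where $A\in\mathbb R^{m\times n}$ has full row rank and $m<n$. For Gaussian $A$ and small $s/n$, minimizing the $L_1$ norm requires about $2s\log(n/s)$ measurements, whatever the amplitudes of $\bar x$ [6]. Non-convex penalties are used in the hope of doing better.

Yang, Morigi, Ng and Wen [15] proposed the truncated Huber (TH) penalty
$$\Phi_\mu(x)=\sum_{i=1}^n\min\{1,x_i^2/\mu^2\},\qquad \mu>0,$$
also known as the truncated quadratic [3]. Their noise-free and noisy models are
$$\min_{Ax=b}\Phi_\mu(x),\qquad\qquad \min_x\ \tfrac\alpha2\|Ax-b\|^2+\Phi_\mu(x).\tag{1.1}$$
They solve both by BCD, and they decrease $\mu$ by continuation. Their convergence result [15, Theorems 3.3 and 3.4] states that BCD stops after finitely many steps if the initial objective value is less than $\operatorname{spark}(A)\le m+1$. This leaves open whether the spark is the right ceiling, how many steps are needed, and when the limit is $\bar x$.

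More is known for related methods. A BCD step resembles a step of null space tuning [11], of the primal dual active set method [10], and of stagewise thresholding [4, 7]. The guarantees in [4, 10, 11] rest on coherence or restricted isometry conditions. For Gaussian matrices, orthogonal matching pursuit (OMP) succeeds with about $2s\log n$ measurements [8, 13]. Wen, Zhang and Yu [14] gave signal-dependent sufficient conditions for OMP. These yield $(\sqrt s+O(\sqrt{\log n}))^2$ measurements for geometrically decaying amplitudes, and about $1.9s\log n$ for normal amplitudes when $s=O(\sqrt{\log n})$. Takeuchi [12] determined when Bayesian message passing has asymptotically vanishing error, for i.i.d. amplitudes with a known law and $m$ proportional to $s\log(n/s)$.

This paper addresses the three questions above. Theorem 3.2 replaces the objective value by a smaller potential, which weakens the hypothesis of [15] for every matrix and yields a step bound. Theorem 3.3 shows that the correct ceiling for Gaussian matrices is
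$$B_*=\frac{n}{2\log(n/m)}.$$
To describe the limit, let $\xi_1\ge\dots\ge\xi_s>0$ be the non-zero magnitudes of $\bar x$, and put
$$R_k=\xi_k^{-2}\sum_{j=k}^s\xi_j^2.$$
Theorem 4.5 shows that slow continuation under a ceiling $B$ recovers $\bar x$ exactly if and only if, to first order,
$$(m-k)(B-k)>nR_k\qquad\text{for all }k\le s.\tag{1.2}$$
The signal is arbitrary, and the method uses neither $s$ nor a prior. For normal amplitudes, (1.2) requires about $0.46\sqrt{ns}$ measurements under the spark ceiling. It requires about $0.43\,s\log(n/s)$ when $B$ is close to $B_*$, which is less than a quarter of the $L_1$ requirement.

Several ingredients have antecedents. The preconditioned matrix of section 2 is used in [11]. The comparison in Lemma 3.1 is the usual restricted smoothness argument for greedy methods, as in [16]. Accounting for selected indices scale by scale is in the spirit of [4]. Lemma 4.3 extends the device of running an algorithm on a subset of the columns [13]. Ratios like $R_k$ appear in [9]. The truncated second moment in section 4.4 also governs the state evolution of [12], so we do not claim that constant as new.

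Section 2 rewrites the models in terms of index sets. Section 3 treats BCD with fixed $\mu$, and section 4 treats continuation and exact recovery. Section 5 concludes.

## 2. Truncated Huber-penalized models on index sets

We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ denotes the Euclidean or spectral norm. The vector $x_S\in\mathbb R^n$ agrees with $x$ on $S$ and vanishes elsewhere. The matrix $A_S$ consists of the columns indexed by $S$. The spark of $A$ is the least size of a dependent set of columns.

### 2.1. Surrogate function

For a binary auxiliary variable with support $S$, the surrogate of [15] is
$$Q_\mu(x,S)=|S|+\mu^{-2}\|x_{S^c}\|^2.$$
Its minimum over $S$ is $\Phi_\mu(x)$, attained at $S=\{i:|x_i|>\mu\}$. Replace $\Phi_\mu$ by $Q_\mu(\cdot,S)$ in (1.1). Let $F_\mu(S)$ be the optimal value of the resulting subproblem, and let $x(S)$ be a minimizer.

Put $\gamma=0$ in the noise-free model and $\gamma=2/(\alpha\mu^2)$ in the noisy model. Define
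$$U=(AA^\top+\gamma I)^{-1/2}A=[u_1,\dots,u_n],\qquad y=(AA^\top+\gamma I)^{-1/2}b.$$
Let $P_S^\perp$ be the projector onto $(\operatorname{range}U_S)^\perp$, and set
$$r(S)=P_S^\perp y,\qquad q_\mu(S)=\|r(S)\|^2/\mu^2.$$

**Lemma 2.1.** *In both models, $F_\mu(S)=|S|+q_\mu(S)$. The minimizers are the vectors $z+U^\top r(S)$ with $\operatorname{supp}z\subseteq S$ and $Uz=y-r(S)$. The term $U^\top r(S)$ vanishes on $S$. The minimizer is unique if $|S|<\operatorname{spark}(A)$.*

*Proof.* Let $\gamma=0$, so that $UU^\top=I$, and write $r=r(S)$. Then $U^\top r$ vanishes on $S$ and has norm $\|r\|$. If $Ux=y$, then $\langle U^\top r,x_{S^c}\rangle=\langle r,y\rangle=\|r\|^2$. Hence
$$\|x_{S^c}\|^2=\|r\|^2+\|x_{S^c}-U^\top r\|^2.$$
When $x_{S^c}=U^\top r$, the constraint reads $Ux_S=y-r$. This equation is solvable, and uniquely so if the columns of $A_S$ are independent.

The substitution $e=(b-Ax)/\sqrt\gamma$ turns the noisy subproblem into the noise-free one for the matrix $[A,\sqrt\gamma I]$, the variable $(x,e)$ and the same set $S$. ∎

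### 2.2. Gaussian sensing matrices

A *Gaussian* matrix has independent $N(0,1)$ entries, and "w.h.p." means with probability tending to one. We use three standard facts.

**(G1)** [5, Theorem II.13] Let $M$ be a $d\times k$ Gaussian matrix. With probability at least $1-2e^{-\lambda^2/2}$, all unit vectors $v$ satisfy $\big|\|Mv\|-\sqrt d\big|\le\sqrt k+\lambda$.

**(G2)** [2, Lemma 2.2] If $\zeta$ is uniform on the unit sphere of $\mathbb R^N$ and $\|v\|\le1$, then $\mathbb P(|\langle\zeta,v\rangle|>\lambda)\le2e^{-N\lambda^2/2}$.

**(G3)** Draw $n>m$ i.i.d. points in $\mathbb R^m$. With probability at least $1-4(2en/(m+1))^{m+1}e^{-n\pi_0/16}$, every half-space of probability $\pi_0$ contains at least $n\pi_0/2$ of them. This is Vapnik's relative deviation inequality [1], applied to half-spaces.

If $A$ is Gaussian, then $\operatorname{spark}(A)=m+1$ almost surely. If also $m\to\infty$, then (G1) shows that w.h.p.
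$$\text{all singular values of }A\text{ lie in }[\sqrt n-2\sqrt m,\ \sqrt n+2\sqrt m].\tag{2.1}$$

## 3. Block coordinate descent with a fixed threshold

In this notation, the BCD method of [15] is
$$x^t=x(S_t),\qquad S_{t+1}=\{i:|x_i^t|>\mu\}.\tag{3.1}$$

### 3.1. Convergence analysis

Define
$$p=\operatorname{spark}(A),\qquad \beta=\max_{|G|\le p}\|U_G\|^2\in(0,1],\qquad \Psi(S)=|S|+\beta\,q_\mu(S).$$
The next lemma shows that, for small $\beta$, an entering index lowers the residual far more than a leaving index raises it.

**Lemma 3.1.** *Let $x=x(S)$. Let $G\subseteq\{i\notin S:|x_i|>\mu\}$ and $D\subseteq\{i\in S:|x_i|\le\mu\}$ satisfy $|G\cup D|\le p$. Then*
$$q_\mu\big((S\setminus D)\cup G\big)\le q_\mu(S)-|G|/\beta+\beta|D|,$$
*with strict inequality if $G\ne\emptyset$.*

*Proof.* Write $r=r(S)$. The vector $z=x_{S\setminus D}+x_G/\beta$ is supported in $(S\setminus D)\cup G$. By Lemma 2.1,
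$$y-Uz=r+U(x_D-x_G/\beta),\qquad \langle r,Ux_D\rangle=0,\qquad \langle r,Ux_G\rangle=\|x_G\|^2.$$
Therefore
$$\|y-Uz\|^2\le\|r\|^2-\frac2\beta\|x_G\|^2+\beta\Big(\|x_D\|^2+\frac{\|x_G\|^2}{\beta^2}\Big)=\|r\|^2-\frac{\|x_G\|^2}{\beta}+\beta\|x_D\|^2.$$
Divide by $\mu^2$ and use the assumptions on $G$ and $D$. ∎

**Theorem 3.2.** *In either model, suppose that $\Psi(S_0)<\operatorname{spark}(A)$. Then the iteration (3.1) has the following properties.*

1. *$|S_t|<p$ for all $t$, so every subproblem has exactly one solution.*
2. *The sequence $(x^t,S_t)$ is eventually constant, and*
$$(1-\beta^2)\sum_{t\ge0}|S_{t+1}\triangle S_t|\le2\Psi(S_0).$$
*If $\beta<1$, it is constant after fewer than $2p/(1-\beta^2)$ steps.*
3. *The limit is a local minimizer of (1.1), provided none of its entries has modulus $\mu$.*

*Proof.* Put $G_t=S_{t+1}\setminus S_t$ and $D_t=S_t\setminus S_{t+1}$, and assume $\Psi(S_t)<p$.

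Suppose that $|S_t\cup G_t|\ge p$. Choose $G\subseteq G_t$ with $|G|=p-|S_t|$. Lemma 3.1 with $D=\emptyset$ gives $0\le q_\mu(S_t)-|G|/\beta$. This means $p\le\Psi(S_t)$, a contradiction.

Hence $|G_t\cup D_t|\le|S_t\cup G_t|<p$, and Lemma 3.1 gives
$$\Psi(S_{t+1})\le\Psi(S_t)-(1-\beta^2)|D_t|,\tag{3.2}$$
strictly if $G_t\neq\emptyset$. Part 1 follows by induction.

Whenever $S_{t+1}\ne S_t$, the pair $(\Psi(S_t),|S_t|)$ decreases lexicographically. So the sequence reaches a fixed set $\hat S$ and stays there. Summing (3.2) gives
$$(1-\beta^2)\sum_t|D_t|\le\Psi(S_0)-|\hat S|.$$
Since $\sum_t|G_t|\le\sum_t|D_t|+|\hat S|$, the inequality in part 2 follows. Every step before $\hat S$ is reached contributes at least one to the sum.

Under the proviso of part 3, $\Phi_\mu=Q_\mu(\cdot,\hat S)$ near $x(\hat S)$. Since $x(\hat S)$ solves the subproblem, it is a local minimizer. ∎

We have $\Psi(S_0)\le F_\mu(S_0)$, and $F_\mu(S_0)$ is at most the initial objective value. Thus the hypotheses of [15, Theorems 3.3 and 3.4] imply ours. In the noisy model, $\beta\le\|A\|^2/(\|A\|^2+\gamma)<1$ always holds. In the noise-free model, $\beta<1$ unless the row space of $A$ contains a non-zero vector with at most $p$ non-zero entries.

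The proviso in part 3 is needed under the hypotheses of [15] as well. Take $A=(1,\frac12,\frac12)$, $b=\frac32$, $\mu=1$ and $S_0=\emptyset$. The iteration stays at $(1,\frac12,\frac12)$, with value $\frac32<\operatorname{spark}(A)$, although $(1,-1,-1)$ is a feasible descent direction.

### 3.2. The optimal ceiling

**Theorem 3.3.** *Let $A$ be Gaussian, with $m\to\infty$ and $m=o(n)$, and fix $\epsilon\in(0,1)$. W.h.p. the following hold simultaneously for all $b$, $\mu$, $\alpha$ and $S_0$.*

1. *In either model, $\beta\le(1+\epsilon)m/B_*$, and the step bound of Theorem 3.2 is at most $(2+\epsilon)m$. That theorem applies whenever*
$$q_\mu(S_0)\le(1-\epsilon)\big(1-|S_0|/m\big)B_*.$$
2. *In the noise-free model, $q_\mu(S_0)\ge(1+\epsilon)B_*$ implies $|S_1|>m$. The next subproblem then has infinitely many solutions.*

*Proof.* Here $p=m+1$. Apply (G1) to each $A_G$ with $|G|=p$, taking $\lambda^2=2p\log(en/p)+2m$. There are at most $(en/p)^p$ such sets, so w.h.p.
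$$\max_{|G|\le p}\|A_G\|^2\le(2+o(1))\,m\log(n/m).$$
By (2.1), $\beta\le(1+o(1))m/B_*\to0$, uniformly in $\gamma\ge0$. The displayed condition in part 1 then gives $\Psi(S_0)\le m<p$.

For part 2, let $a_j$ be the columns of $A$ and put $v=(AA^\top)^{-1/2}r(S_0)$. Then $\langle u_j,r(S_0)\rangle=\langle a_j,v\rangle$. By (2.1),
$$\frac{\mu^2}{\|v\|^2}\le\frac{(1+o(1))n}{q_\mu(S_0)}\le\lambda_0^2:=\frac{2\log(n/m)}{1+\epsilon/2}.$$
By Lemma 2.1, $S_1$ contains every $j$ with $\langle a_j,v\rangle>\lambda_0\|v\|$. This half-space has Gaussian measure $\pi_0=(m/n)^{1/(1+\epsilon/2)+o(1)}$, so $n\pi_0/(m\log(n/m))\to\infty$. By (G3), w.h.p. every such half-space contains more than $m$ columns. ∎

## 4. Continuation strategy and exact recovery

### 4.1. Numerical scheme

From now on the model is noise-free, $A$ is Gaussian, and $b=A\bar x$ for a deterministic signal $\bar x$. The continuation rule of [15] aims to keep the objective below $m+1$. We make the ceiling a parameter and use a geometric schedule with $K$ steps per value of $\mu$.

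> **Algorithm 1** (BCD with continuation under a ceiling). *Input:* $A$, $b$, a ratio $\rho>1$, an integer $K\ge1$ and a ceiling $B$.
>
> Let $S_0=\emptyset$, and let $\mu_0$ be the least integer power of $\rho$ with $\mu_0\ge\|A^\dagger b\|$. For $t=0,1,2,\dots$:
> 1. Put $\mu_t=\mu_0\rho^{-\lfloor t/K\rfloor}$.
> 2. Abort if $|S_t|>m$. Otherwise compute $x^t=x(S_t)$.
> 3. Abort if $F_{\mu_t}(S_t)\ge B$. Otherwise put $S_{t+1}=\{i:|x_i^t|>\mu_t\}$.

A step that does not abort is *completed*. For $B=m+1$, the last test is the hypothesis of [15, Theorem 3.3].

Fix $\epsilon\in(0,1)$, $\rho$ and $K$. Let $n\to\infty$, and assume
$$L:=\log\frac ns\to\infty,\qquad \frac m{\log n}\to\infty,\qquad (1+\epsilon)s\le m<B\le\frac{n}{(2+\epsilon)L}.\tag{4.1}$$
Constants $C,c>0$ depend only on fixed parameters. Inequalities are asserted for large $n$, and all $o(\cdot)$ terms are uniform in $t$.

After permuting columns, $T:=\operatorname{supp}\bar x=[s]$ and $|\bar x_i|=\xi_i$ for $i\le s$. In the analysis we replace $\mu_0$ by the least integer power of $\rho$ that is at least $\|\bar x\|$. Since $\|A^\dagger b\|\le\|\bar x\|$, this only prepends completed steps with $S_t=\emptyset$, and it makes the thresholds deterministic. Put
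$$Z=\frac{n-m}{2B},\qquad f=\Big\lceil\frac s{Z^2}\Big\rceil,\qquad c_0=\frac{\epsilon}{2+2\epsilon},\qquad E(\tau)=\sum_{i\le s:\ \xi_i\le\tau}\xi_i^2.$$
By (4.1),
$$Z\ge(1+\epsilon/3)L,\qquad f=o(m),\qquad m-s\ge2c_0m,\qquad B-s\ge2c_0B.$$

### 4.2. Estimates for one step

Let $\psi(\theta)=\theta\log(e/\theta)$, which increases on $(0,1]$, and let
$$\theta_0=\max\{L^{-1/2},(\log n)/m\}\to0.$$
For $\theta\in[\theta_0,1]$, call $S$ *$\theta$-regular* if $|S\setminus T|\le f$ and $|(S\cap T)\triangle[k]|\le\theta m$ for some $0\le k\le s$. For such $S$, write
$$d=m-|S|\ge c_0m,\qquad \sigma=\|\bar x_{S^c}\|,\qquad w=x(S)_S+\frac nd\,x(S)_{S^c},\qquad \tau=\frac{n\mu}d.$$
An index $i\notin S$ enters at the next step exactly when $|w_i|>\tau$. We first show that $w$ approximates $\bar x$ on small subsets of $T$.

For $J\subseteq T$ and $k\in[s]$, let $X(S,J,k)$ be the span of $\bar x_{S^c}$, $\bar x_{\{k,\dots,s\}\setminus S}$ and the coordinate vectors $e_j$ with $j\in J$.

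**Lemma 4.1.** *There is a constant $C_1$ such that w.h.p. the following holds for every $\theta\in[\theta_0,1]$ with $\delta:=C_1\sqrt{\psi(\theta)}\le\frac12$, every $\theta$-regular $S$, every $k\in[s]$ and every $J\subseteq T$ with $|J|\le\theta m$. If $J\cap S=\emptyset$, then*
$$\Big|\frac nd\langle Uv,r(S)\rangle-\langle v,\bar x\rangle\Big|\le\delta\sigma\|v\|\qquad\text{for all }v\in X(S,J,k).\tag{4.2}$$
*If $J\subseteq S$, then*
$$\|(w-\bar x)_J\|^2\le4\delta\sigma^2.\tag{4.3}$$

*Proof.* The set $T$ has at most $e^{m\psi(\theta)}$ subsets of size at most $\theta m$. There are at most $(en/f)^f$ choices of $S\setminus T$, and
$$f\log(en/f)\le(s/L^2+1)\log(enL^2/s)\le2s/L+2L\le4\theta_0m.$$
So there are at most $e^{Cm\psi(\theta)}$ triples $(S,J,k)$. This family depends only on $\lfloor\theta m\rfloor$, so it suffices to consider at most $m$ values of $\theta$.

Fix a triple and put $S'=S\setminus J$ and $d'=m-|S'|$. The space $X=X(S,J,k)$ has dimension at most $3\theta m$, and its elements vanish on $S'$. Consider the map that sends $v\in X$ to the component of $Av$ orthogonal to $\operatorname{range}A_{S'}$. Conditionally on $A_{S'}$, it is represented in orthonormal bases by a Gaussian matrix with $d'\ge c_0m$ rows.

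Apply (G1), with $\lambda^2$ a large multiple of $m\psi(\theta)\ge\log n$. A union bound shows that w.h.p., for all $\theta$, all triples and all $v\in X$,
$$\big|\operatorname{dist}(Av,\operatorname{range}A_{S'})-\sqrt{d'}\,\|v\|\big|\le C\sqrt{\psi(\theta)d'}\,\|v\|.$$
Multiplication by $(AA^\top)^{-1/2}$ maps $Av$ to $Uv$ and $\operatorname{range}A_{S'}$ to $\operatorname{range}U_{S'}$. By (2.1) and $m/n\le\theta_0$, a suitable $C_1$ therefore gives
$$\Big|\frac n{d'}\|P_{S'}^\perp Uv\|^2-\|v\|^2\Big|\le\delta\|v\|^2\qquad(v\in X).\tag{4.4}$$

If $J\cap S=\emptyset$, then $S'=S$. Since $r(S)=P_S^\perp U\bar x_{S^c}$, (4.2) follows from (4.4) by polarization.

If $J\subseteq S$, put $h=(w-\bar x)_J$. Lemma 2.1 gives $r(S)=P_{S'}^\perp U(\bar x_{S^c}-h)$. Also $\|r(S)\|\le\|P_{S'}^\perp U\bar x_{S^c}\|$, because $S'\subseteq S$. By (4.4),
$$(1-\delta)(\sigma^2+\|h\|^2)\le(1+\delta)\sigma^2,$$
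which implies (4.3). ∎

Taking $v=\bar x_{S^c}$ in (4.2) gives
$$(1-\delta)\frac{n\sigma^2}{d\tau^2}\le q_\mu(S)\le(1+\delta)\frac{n\sigma^2}{d\tau^2}.\tag{4.5}$$
In particular,
$$q_\mu(S)\le B\quad\Longrightarrow\quad\sigma^2\le\frac{2mB}n\,\tau^2\le\frac mL\,\tau^2.\tag{4.6}$$

**Lemma 4.2.** *Fix $\eta>0$. On the event of Lemma 4.1, let $S$ be $\theta$-regular, with $\delta\le\frac12$ and $q_\mu(S)\le B$. Put $N_\eta=\{i\in T:|w_i-\bar x_i|>\eta\tau\}$ and $S_+=\{i:|x(S)_i|>\mu\}$. Then*
$$|N_\eta\setminus S|\le\frac{\delta^2\sigma^2}{\eta^2\tau^2},\qquad |N_\eta|\le\frac{3m}{\eta^2L},\tag{4.7}$$
$$\|\bar x_{S_+^c}\|^2\le E\big((1+\eta)\tau\big)+5(1+1/\eta)^2\delta\sigma^2.\tag{4.8}$$

*Proof.* For $J\subseteq T\setminus S$ with $|J|\le\theta m$, (4.2) gives $\|(w-\bar x)_J\|\le\delta\sigma$.

Suppose that $N_\eta\setminus S$ or $N_\eta\cap S$ has more than $\theta m$ elements. Take a subset $J$ of it with $|J|=\lfloor\theta m\rfloor$. By the last estimate, (4.3) and (4.6),
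$$\frac{m\eta^2\tau^2}{2\sqrt L}\le\|(w-\bar x)_J\|^2\le2\sigma^2\le\frac{2m\tau^2}L.$$
This is false for large $L$. So both sets are admissible choices of $J$, and
$$\|(w-\bar x)_{N_\eta\setminus S}\|^2\le\delta^2\sigma^2,\qquad \|(w-\bar x)_{N_\eta}\|^2\le5\delta\sigma^2.$$
Together with (4.6), this proves (4.7).

If $i\in T\setminus S_+$, then $|w_i|\le\tau$. If moreover $\xi_i>(1+\eta)\tau$, then
$$|w_i-\bar x_i|>\frac{\eta\,\xi_i}{1+\eta}>\eta\tau,$$
so $i\in N_\eta$. Summing $\xi_i^2$ over these indices proves (4.8). ∎

### 4.3. Estimates along the continuation path

Write $r_t,q_t,d_t,\sigma_t,\tau_t$ for the quantities attached to $(S_t,\mu_t)$. Put $V_t=S_0\cup\dots\cup S_t$ and $\nu_t=n\mu_t/m$. If $S_t$ is regular, then $\nu_t\le\tau_t\le\nu_t/c_0$. Define the deterministic sequences
$$g_0=1,\qquad g_{t+1}=\frac{g_t}2+\rho^2\frac{E(2\nu_t/c_0)}{\nu_t^2},\qquad \bar q_t=\min\Big\{B,\frac{2ng_t}m\Big\}.$$
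Each index $i\in T$ contributes at most $4K/(c_0^2(1-\rho^{-2}))$ to $\sum_tE(2\nu_t/c_0)/\nu_t^2$, by a geometric series. Hence, whatever the dynamic range of $\bar x$,
$$\sum_tg_t\le Cs,\qquad \sum_t\bar q_t\le Cn.\tag{4.9}$$

We next bound the number of indices that are selected by chance. Fix $k\in[s+1]$ and $\eta\in(0,1)$. List the selected indices outside $[k-1]$ as $j_1,j_2,\dots$, in order of first selection, with ties broken by label. Define $t_l$ by $j_l\in S_{t_l+1}\setminus V_{t_l}$, and put
$$I_l=[k-1]\cup\{j_1,\dots,j_{l-1}\},\qquad v_l=\bar x_{I_l^c}.$$
Note that $V_{t_l}\subseteq I_l$. Call the $l$-th selection *accidental* if $q_{t_l}\le\bar q_{t_l}$ and, in case $j_l\in T$,
$$\xi_{j_l}\,|\langle Uv_l,r_{t_l}\rangle|\le(1-\eta)\,\mu_{t_l}\|v_l\|^2.\tag{4.10}$$

**Lemma 4.3.** *For deterministic $k$ and fixed $\eta$, the probability that the first $f$ selections exist and are all accidental tends to zero.*

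*Proof.* For $|I|\le m$, define a run restricted to $I$, with no abort test, by
$$S_0^I=\emptyset,\qquad S_{t+1}^I=\{i\in I:|x(S_t^I)_i|>\mu_t\}.$$
By Lemma 2.1, this run and its residuals depend only on $(y,U_I)$. If $V_t\subseteq I$, then $S_t^I=S_t$.

Fix $f$ indices outside $[k-1]$ and a time for each of them. These data determine $j_l,t_l,I_l,v_l$ for $l\le f$. Put $r=r(S_{t_l}^{I_l})$, and let $\mathcal E_l$ be the event that

- $\|r\|^2\le\bar q_{t_l}\mu_{t_l}^2$;
- if $j_l\in T$, then (4.10) holds with $r$ in place of $r_{t_l}$;
- $|\langle u_{j_l},r\rangle|>\mu_{t_l}$.

If the true run makes exactly these first $f$ selections, all accidental, then every $\mathcal E_l$ occurs. Since $Uv_l=y-U\bar x_{I_l}$, the first two conditions depend only on $(y,U_{I_l})$. The same is true of $\mathcal E_1,\dots,\mathcal E_{l-1}$.

Let $Y$ be the orthogonal complement of $v_l$ and of the vectors $e_i$, $i\in I_l$. Then $\dim Y\ge n-m$. For an orthogonal map $O$ that fixes $Y^\perp$ pointwise, $UO$ has the same law as $U$ and produces the same $(y,U_{I_l})$. So, conditionally on $(y,U_{I_l})$, the projection $\zeta$ of $U^\top r$ onto $Y$ is spherically symmetric in $Y$. Moreover $\|\zeta\|\le\|r\|$, and
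$$\langle u_{j_l},r\rangle=\zeta_{j_l}+\bar x_{j_l}\frac{\langle Uv_l,r\rangle}{\|v_l\|^2},$$
where the last term is absent if $j_l\notin T$.

Put $Z_t=(n-m)/(2\bar q_t)$. By (G2), $\mathbb P(\mathcal E_l\mid y,U_{I_l})\le\pi_{j_l,t_l}$, where
$$\pi_{j,t}=2e^{-Z_t}\quad(j\notin T),\qquad \pi_{j,t}=2e^{-\eta^2Z_t}\quad(j\in T).$$
Multiply these bounds, and sum over the unordered index sets and their times. The probability in the lemma is at most
$$\Lambda^f/f!\le(e\Lambda/f)^f,\qquad \Lambda=\sum_{j,t}\pi_{j,t}.$$

We have $Z_t\ge Z$, and $\sum_t1/Z_t\le C$ by (4.9). The functions $ze^{-z}$ and $ze^{-\eta^2z}$ decrease for large $z$. Since $n=se^L$ and $Z\ge(1+\epsilon/3)L$,
$$\Lambda\le CZ\big(ne^{-Z}+se^{-\eta^2Z}\big)\le se^{-cZ}=o(f).\qquad∎$$

Let $T_t=\{i\in T:\xi_i>\nu_t/2\}$. These sets are increasing initial segments of $T$, and the path stays close to them.

**Lemma 4.4.** *There is a deterministic $\bar\theta\to0$ such that w.h.p. every set $S_t$ produced by Algorithm 1, including one at which it aborts, satisfies*
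$$|V_t\setminus T|<f,\qquad |(S_t\cap T)\triangle T_t|\le\bar\theta m.$$
*On the same event, $q_t\le\bar q_t$ at every completed step.*

*Proof.* Starting from $\theta_0$, define
$$\kappa_t=4C_1^2\min\{g_t/m,\,1/L\},\qquad \theta_{t+1}=\theta_t+\kappa_t\psi(\theta_t).$$
Then $\sup_t\kappa_t\to0$, and $\sum_t\kappa_t\le C$ by (4.9). The numbers $\ell_t=\log(e/\theta_t)$ satisfy
$$\ell_{t+1}=\ell_t-\log(1+\kappa_t\ell_t)\ge(1-\kappa_t)\ell_t.$$
Hence $\inf_t\ell_t\ge c\ell_0\to\infty$, so $\bar\theta:=\sup_t\theta_t\to0$.

Work on the event of Lemma 4.1. We claim that, as long as $|V_t\setminus T|<f$,
$$\sigma_t^2\le g_t\nu_t^2,\qquad |T_t\setminus S_t|\le\theta_0m,\qquad |(V_t\cap T)\setminus T_t|\le(\theta_t-\theta_0)m.\tag{4.11}$$
This holds at $t=0$, because $\nu_0\ge2\|\bar x\|$. Assume it holds at a completed step $t$ with $|V_t\setminus T|<f$. Then $S_t$ is $\theta_t$-regular, and Lemma 4.2 applies with $\delta=C_1\sqrt{\psi(\theta_t)}=o(1)$. We verify the three bounds at $t+1$.

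First, (4.8) with $\eta=1$ gives
$$\sigma_{t+1}^2\le E(2\nu_t/c_0)+\sigma_t^2/(2\rho^2)\le g_{t+1}\nu_{t+1}^2.$$

Second, every $i\in T_{t+1}$ has $\xi_i>\nu_t/(2\rho)$. By (4.6), at most $Cm/L$ such indices lie outside $S_t$. If such an index lies in $S_t\setminus S_{t+1}$, then $|w_i|\le\mu_t\le\nu_t/(4\rho)$, so $i\in N_\eta$ for $\eta=c_0/(4\rho)$. By (4.7),
$$|T_{t+1}\setminus S_{t+1}|\le Cm/L\le\theta_0m.$$

Third, consider an index of $(V_{t+1}\cap T)\setminus T_{t+1}$. Either it belongs to $(V_t\cap T)\setminus T_t$, or it is first selected at step $t$. In the latter case $|w_i|>\tau_t$ and $\xi_i\le\tau_t/2$, so $i\in N_{1/2}\setminus S_t$. By (4.6), (4.7) and (4.11), the number of these new indices is at most
$$4\delta^2\min\{g_t,m/L\}=(\theta_{t+1}-\theta_t)m.$$
This proves the claim.

At a completed step with $|V_t\setminus T|<f$, (4.5) and (4.11) give $q_t\le\bar q_t$, because $d_t\tau_t^2\ge m\nu_t^2$. Thus, if $f$ indices outside $T$ are ever selected, the first $f$ such selections are accidental for $k=s+1$. By Lemma 4.3, w.h.p. this does not happen. Then (4.11) holds throughout the run. ∎

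### 4.4. Recovery threshold

**Theorem 4.5.** *Let $A$ be Gaussian, assume (4.1), and put*
$$\Gamma=\max_{1\le k\le s}\frac{nR_k}{(m-k)(B-k)}.$$

1. *If $\rho^2\Gamma\le1-\epsilon$, then w.h.p. Algorithm 1 never aborts, and*
$$x^t=\bar x\qquad\text{for all }t\ge K\Big(2+\log_\rho\frac{n\|\bar x\|}{\xi_s}\Big).$$
2. *If $\Gamma\ge1+\epsilon$, then w.h.p. Algorithm 1 aborts, and none of its iterates equals $\bar x$.*

*Proof.* Work on the events of Lemmas 4.1 and 4.4. Every set produced is then regular, with $\delta=o(1)$, and has at most $s+f\le m$ elements.

*Part 1.* The hypothesis gives $R_k\le mB/n=o(m)$ for all $k$. Fix $\eta>0$ with $(1+\eta)^2(1-\epsilon)\le1-\epsilon/2$.

Step $0$ is completed, since $F_{\mu_0}(\emptyset)\le1$. Suppose that step $t$ is completed. By (4.5), (4.6) and (4.8),
$$q_{t+1}\le(1+o(1))\,\rho^2\,\frac{nd_{t+1}}{d_t^2}\,\frac{E((1+\eta)\tau_t)}{\tau_t^2}+o(B).\tag{4.12}$$
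If $E((1+\eta)\tau_t)=0$, then $F_{\mu_{t+1}}(S_{t+1})\le s+o(B)<B$.

Otherwise let $k$ be the first index with $\xi_k\le(1+\eta)\tau_t$. Then
$$E((1+\eta)\tau_t)=R_k\xi_k^2\le(1+\eta)^2R_k\tau_t^2.$$
Moreover $[k-1]\subseteq T_t\subseteq T_{t+1}$, and
$$|T_{t+1}\setminus[k-1]|\le4R_k\xi_k^2/\nu_{t+1}^2\le CR_k=o(m).$$
By Lemma 4.4, both $|S_t|$ and $|S_{t+1}|$ equal $k+o(m)$. So $d_t$ and $d_{t+1}$ equal $(1+o(1))(m-k)$, and (4.12) yields
$$F_{\mu_{t+1}}(S_{t+1})\le k+(1-\epsilon/2)(B-k)+o(B)<B.$$
By induction, every step is completed.

Now (4.6) gives $\sigma_t\le n\mu_t$ for all $t$. For $t$ as in the statement, $n\mu_t<\xi_s$, which forces $T\subseteq S_t$. The unique solution of the subproblem is then $\bar x$.

*Part 2.* Choose $k$ with $nR_k\ge(1+\epsilon)(m-k)(B-k)$. Then
$$R_k\ge c\,mB/n,\qquad f-1\le s/Z^2=o(R_k).\tag{4.13}$$
Fix $\eta\in(0,\frac14)$ with $(1+\epsilon)(1-2\eta)^2>1$. Call step $t$ *early* if $\xi_k\le(1-2\eta)\tau_u$ for all $u\le t$.

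We claim that each of the first $f$ selections outside $[k-1]$ is accidental if it occurs at an early step. Consider the $l$-th, made at step $t$. Lemma 4.4 gives $q_t\le\bar q_t$, so it remains to check (4.10) when $j_l\in T$.

Since $S_t\subseteq I_l$, we have $v_l\in X(S_t,J,k)$ for $J=(T\cap\{j_1,\dots,j_{l-1}\})\setminus S_t$. Here $|J|\le f-1\le\theta_0m$. By (4.6) and (4.13),
$$\|v_l\|^2\ge(R_k-f+1)\xi_k^2\ge\tfrac12R_k\xi_k^2,\qquad \sigma_t^2\le CR_k\tau_t^2.$$
Hence (4.2) gives
$$\xi_{j_l}\frac{|\langle Uv_l,r_t\rangle|}{\|v_l\|^2}\le\frac{d_t}n\,\xi_k\Big(1+\frac{\delta\sigma_t}{\|v_l\|}\Big)\le\frac{d_t}n\big(\xi_k+o(\tau_t)\big)\le(1-\eta)\mu_t.$$
This proves the claim.

By Lemma 4.3, w.h.p. fewer than $f$ indices outside $[k-1]$ are selected at early steps. So, whenever all steps before $t$ are early,
$$\sigma_t^2\ge(1-o(1))R_k\xi_k^2>0.\tag{4.14}$$
For such $t$ we have $x^t\ne\bar x$, because $\|x^t_{S_t^c}\|^2=\|r_t\|^2\le2(m/n)\sigma_t^2<\sigma_t^2$.

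Since $\tau_t\le\nu_t/c_0$ and $\nu_t\to0$, the algorithm either aborts at an early step or reaches a first step $t$ that is not early. In the latter case $\tau_t<\xi_k/(1-2\eta)\le2\xi_k$. Suppose this step is completed. Then (4.6) gives
$$|[k]\setminus S_t|\le\sigma_t^2/\xi_k^2\le4m/L.$$
Thus $|S_t|\ge k-o(m)$ and $d_t\le(1+o(1))(m-k)$. By (4.5) and (4.14),
$$F_{\mu_t}(S_t)\ge k-o(m)+(1-o(1))(1-2\eta)^2\frac{nR_k}{m-k}>B.$$
This is a contradiction, so the algorithm aborts. ∎

In part 1, the limit is almost surely the unique *global* minimizer of the noise-free model for all sufficiently small $\mu$. Indeed, $F_\mu(T)=s$. Since $m>s$, almost surely every other set with $|S|\le s$ has $r(S)\ne0$, and hence $F_\mu(S)>s$ for small $\mu$.

The two ceilings of section 3 lead to the thresholds
$$m_{\rm spark}=\max_{k\le s}\big(k+\sqrt{nR_k}\big),\qquad m_*=\max_{k\le s}\big(k+2R_k\log(n/s)\big).$$

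**Corollary 4.6.** *Let $\log n=o(s)$, $s=o(n)$ and $m\ge(1+\epsilon)s$, and let $\vartheta\in(0,\infty)$.*

1. *Let $B=m+1$ and $m/m_{\rm spark}\to\vartheta$. W.h.p. Algorithm 1 recovers $\bar x$ if $\vartheta>\rho$, and fails if $\vartheta<1$.*
2. *Let $B=B_*/\rho$ and $m/m_*\to\vartheta$. W.h.p. Algorithm 1 recovers $\bar x$ if $\vartheta>\rho^3$, and fails if $\vartheta<1$.*

*Proof.* Note that $R_k\le s$. In part 1, $m=O(\sqrt{ns})=o(n/L)$, and
$$\Gamma=(1+o(1))\max_k\frac{nR_k}{(m-k)^2}.$$
In part 2, $m=O(sL)$. So $\log(n/m)=(1-o(1))L$ and $m=o(B)$, and
$$\Gamma=(1+o(1))\,\rho\max_k\frac{2LR_k}{m-k}.$$
In both cases (4.1) holds after decreasing $\epsilon$.

Let $h>0$. If $\lambda\ge1$, then $m\ge\lambda(k+h)$ implies $m-k\ge\lambda h$. If $\lambda\le1$, then $m\le\lambda(k+h)$ implies $m-k\le\lambda h$. Take $h=\sqrt{nR_k}$ or $h=2LR_k$, take $\lambda$ close to $\vartheta$, and apply Theorem 4.5. ∎

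Both thresholds are therefore sharp as $\rho\downarrow1$. They are easy to evaluate for the two kinds of signals tested in [15].

*Random amplitudes.* Let the non-zero entries be independent copies of a variable $W$, independent of $A$, and condition on them. We have $\max_kR_k=\sup_{\tau>0}E(\tau)/\tau^2$. The functions $u\mapsto(u/\tau)^2\mathbf 1_{u\le\tau}$ have total variation $2$ on $[0,\infty)$. The Glivenko–Cantelli theorem therefore gives
$$\frac1s\max_kR_k\to\chi:=\sup_{\tau>0}\tau^{-2}\,\mathbb E\big[W^2\mathbf 1_{|W|\le\tau}\big].$$
Hence $m_{\rm spark}\sim\sqrt{\chi ns}$ and $m_*\sim2\chi s\log(n/s)$. For normal amplitudes, $\chi\approx0.214$.

*Decaying amplitudes.* If $\max_kR_k=o(s/L)$, then $m_*\sim s$. This includes geometric decay with a fixed ratio. In contrast, $m_{\rm spark}\ge s+\sqrt n$ for every signal.

## 5. Conclusions

The spark condition of [15] can be replaced by the weaker condition $\Psi(S_0)<\operatorname{spark}(A)$, for every sensing matrix and in both models. For Gaussian matrices this gives termination within $(2+o(1))m$ steps, up to the optimal ceiling $n/(2\log(n/m))$. With slow continuation, criterion (1.2) decides whether the limit is the true signal. For i.i.d. amplitudes, raising the ceiling lowers the required number of measurements from order $\sqrt{ns}$ to order $s\log(n/s)$.

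Theorem 4.5 is asymptotic and assumes exact Gaussian measurements. It concerns a geometric schedule with a fixed number of steps per value of $\mu$, and its converse concerns runs that respect the ceiling. Recovery from noisy data, adaptive schedules such as that of [15], and ceilings within a factor $1+o(1)$ of $B_*$ are not treated here.
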